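# A short proof of uniform consistency for kernel estimators in additive models with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente and Martínez (2016) estimate additive models with missing responses from two preliminary smoothers, one of Nadaraya–Watson type and one internally normalized. Their main theorem asserts that both converge almost surely, uniformly on the compact support of the covariates, for monotone radial kernels, generalized Gaussian errors and bandwidths with $h\to0$ and $nh^d/\log n\to\infty$. We give one short, self-contained proof for both smoothers. It uses no earlier uniform convergence theorem, no convergence of the density estimator and no extra condition on the squared errors. It assumes that small balls of radius $r$ centered in the support have probability at least a fixed multiple of $r^d$. The original proof also uses this condition, although the original statement omits it. We show that the theorem is true for exactly those admissible covariate distributions which satisfy it.

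**Keywords:** Additive models; Kernel weights; Marginal integration; Missing data; Strong uniform consistency.

**Mathematics Subject Classification:** 62G08; 62G20.

## 1. Introduction

Non parametric regression avoids committing to a functional form for the effect of the covariates. One observes independent pairs with

$$y_i=m(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\qquad \mathbf x_i\in\mathbb R^d,\quad 1\le i\le n,\tag{1}$$

and estimates $m$ by local averaging. Since local averages deteriorate as $d$ grows, $m$ is often taken to be a sum of univariate functions (Hastie and Tibshirani, 1990). These can be recovered by integrating a preliminary estimator over the other coordinates (Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995).

Boente and Martínez (2016), hereafter BM, adapted this method to responses missing at random. Their main result, Theorem 3.2.1, is the strong uniform consistency of two preliminary estimators. Its proof applies the uniform convergence theorem of Devroye (1978) to several auxiliary regressions. For the internally normalized estimator, it also replaces a kernel density estimator by the true density. The resulting remainders are handled through a second uniform convergence theorem and a condition on the squared errors.

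Other routes to uniform consistency are known. Einmahl and Mason (2005) treat general kernels using entropy bounds and Talagrand's inequality. The arguments closest to ours are those of Jiang (2019), for nearest neighbors, and Bettinger et al. (2026), for averages over sets in a Vapnik–Chervonenkis class. They fix the covariates and take a union bound over the possible neighborhoods. Their results concern unweighted averages and sub-Gaussian errors, and they rely on uniform deviation inequalities for the empirical measure to count the points in a neighborhood.

The purpose of this note is to prove the theorem of BM from Markov's inequality and the Borel–Cantelli lemma. Two observations make this possible.

1. The sum of the errors in a ball can be bounded by an *affine* function of the total weight in that ball. A monotone radial kernel is a mixture of indicators of balls, and an affine bound is preserved by mixing. Thus, the kernel need not be approximated and the errors need not be truncated.
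2. This bound allows any bounded weights that depend only on the covariates and the missingness indicators. Thus, the density estimator need not converge. It only has to stay between two positive constants at the $n$ sample points, and the two estimators become cases of one calculation.

The individual devices are known. The union bound over neighborhoods is the one in the papers just cited. Writing a radial kernel through its level sets is classical; see Greblicki et al. (1984) for pointwise consistency. Maximal inequalities with a compensating term appear, for instance, in Liang et al. (2015). Our contribution is their combination into a proof that removes both imported theorems and the separate analysis of the second estimator.

The statement in BM needs one correction. Devroye's theorem, as quoted in their Proposition A.1, requires a lower bound on the probability of small balls, called **D8** below. This bound is not among the hypotheses of their theorem and does not follow from them. We assume it, and we prove that the theorem fails, for some admissible kernel, bandwidths and regression function, whenever it is violated. So no covariate distribution for which the theorem is true is lost.

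Sec. 2 recalls the estimators. Sec. 3 states the consistency results, and Sec. 4 explains why conditions on the support are needed. The proofs are in the Appendix.

## 2. The estimators

Let $\delta_i$ be the indicator that $y_i$ is observed. The vectors $(\mathbf x_i,\delta_i,\epsilon_i)$ are independent copies of $(\mathbf X,\delta,\epsilon)$, and $y_i$ is given by (1).

### 2.1. *Preliminary estimators*

For a kernel $\mathcal K$ and a bandwidth $h=h_n$, put $\mathcal K_h(\mathbf u)=h^{-d}\mathcal K(\mathbf u/h)$ and $\widehat f(\mathbf x)=n^{-1}\sum_{i=1}^n\mathcal K_h(\mathbf x-\mathbf x_i)$. The *simplified estimators* of BM are

$$\widetilde m^{(1)}(\mathbf x)=\frac{\sum_{i}\mathcal K_h(\mathbf x-\mathbf x_i)\,\delta_iy_i}{\sum_{i}\mathcal K_h(\mathbf x-\mathbf x_i)\,\delta_i},\qquad
\widetilde m^{(2)}(\mathbf x)=\frac{\sum_{i}\mathcal K_h(\mathbf x-\mathbf x_i)\,\delta_iy_i/\widehat f(\mathbf x_i)}{\sum_{i}\mathcal K_h(\mathbf x-\mathbf x_i)\,\delta_i/\widehat f(\mathbf x_i)}.\tag{2}$$

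The second is a version of the internally normalized estimator of Hengartner and Sperlich (2005).

### 2.2. *Marginal integration estimators*

Write $\mathbf x=(x_\alpha,\mathbf x_{\underline\alpha})$ to separate the $\alpha$th coordinate from the others. Given an estimator $\widehat\mu$ of the intercept of the additive model, define for $j=1,2$

$$\widehat g^{(j)}_\alpha(x_\alpha)=\int\widetilde m^{(j)}(x_\alpha,\mathbf u_{\underline\alpha})\,d\nu_n(\mathbf u)-\widehat\mu,\qquad \widehat m^{(j)}(\mathbf x)=\widehat\mu+\sum_{\alpha=1}^d\widehat g_\alpha^{(j)}(x_\alpha).\tag{3}$$

The four proposals of BM correspond to two choices of $\nu_n$:

- (a) the empirical distribution of all the covariates $\mathbf x_1,\dots,\mathbf x_n$;
- (b) a fixed product probability measure $Q$.

## 3. Consistency

### 3.1. *Assumptions and notation*

Let $\mathcal C$ and $\mathcal C_\alpha$ be the supports of $\mathbf X$ and $X_\alpha$, and let $B(\mathbf x,r)$ be the closed Euclidean ball. The following assumptions are those of BM, with their labels.

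- **D1.** $Y=m(\mathbf X)+\sigma(\mathbf X)\epsilon$, where $\epsilon$ has mean $0$ and variance $1$.
- **D2.** $\mathcal C$ is compact, and $\mathbf X$ has a bounded density $f$, which is Lipschitz on $\mathcal C$ and bounded away from zero in its interior.
- **D3.** $P(\delta=1\mid\mathbf X,Y)=p(\mathbf X)$, where $p$ is continuous on $\mathcal C$ and $i(p)=\inf_{\mathcal C}p>0$.
- **D4.** $m$ and $\sigma$ are continuous on $\mathcal C$.
- **D5.** $\epsilon$ is independent of $(\mathbf X,\delta)$ and generalized Gaussian. That is, for some $\tau,\kappa\ge0$, $\mathbb Ee^{\lambda\epsilon}\le\exp\{\tau^2\lambda^2/[2(1-\kappa|\lambda|)]\}$ whenever $\kappa|\lambda|<1$.
- **K1.** $\mathcal K$ is a bounded probability density on $\mathbb R^d$.
- **K2.** $\mathcal K(\mathbf x)=K(\|\mathbf x\|)$, where $K$ is non increasing, $u^dK(u)\to0$ as $u\to\infty$, and $K(u^*)>0$ for some $u^*>0$.
- **H1.** $h_n\to0$ and $nh_n^d/\log n\to\infty$.

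The hypothesis that BM use through Devroye's theorem is the following.

- **D8.** There are $a,r_0>0$ such that $P(\mathbf X\in B(\mathbf x,r))\ge ar^d$ for all $\mathbf x\in\mathcal C$ and $0<r\le r_0$.

The next conditions concern only the estimators (3). The letters (a) and (b) refer to the choice of $\nu_n$.

- **A1.** $m(\mathbf x)=\mu+\sum_{\alpha=1}^d g_\alpha(x_\alpha)$.
- **A2.** For every $\alpha$: (a) $\mathbb Eg_\alpha(X_\alpha)=0$; (b) $\int g_\alpha(u_\alpha)\,dQ(\mathbf u)=0$.
- **A3.** Each $g_\alpha$ is continuous on $\mathcal C_\alpha$.
- **A4.** (a) $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_d$; (b) $\operatorname{supp}Q\subset\mathcal C$, and $(x_\alpha,\mathbf u_{\underline\alpha})\in\mathcal C$ for every $\alpha$, $x_\alpha\in\mathcal C_\alpha$ and $\mathbf u\in\operatorname{supp}Q$.

**Remark 3.1.** Under **D2**, condition **D8** holds for every convex support. Indeed, if $\mathcal C$ has diameter $\Delta\ge r$, then $B(\mathbf x,r)\cap\mathcal C$ contains $\mathbf x+(r/\Delta)(\mathcal C-\mathbf x)$. Condition **A4** says that (3) evaluates the preliminary estimators only on $\mathcal C$. BM state the inclusion $\operatorname{supp}Q\subset\mathcal C$ in their **D7** and use the rest of **A4** tacitly. Both **D8** and **A4** hold when $\mathcal C$ is a rectangle containing $\operatorname{supp}Q$.

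### 3.2. *Strong uniform convergence*

The first result contains both parts of Theorem 3.2.1 of BM. Their assumption **D6**, that $\epsilon^2$ is also generalized Gaussian, is not required.

**Theorem 3.2.1.** *Assume **D1** to **D5**, **D8**, **K1**, **K2** and **H1**, and let $j\in\{1,2\}$. Then, almost surely, $\widetilde m^{(j)}$ is well defined on $\mathcal C$ for all large $n$, and*

$$\sup_{\mathbf x\in\mathcal C}|\widetilde m^{(j)}(\mathbf x)-m(\mathbf x)|\longrightarrow0.$$

The consistency of the additive fits, given in Corollaries 3.2.1 and 3.2.2 of BM, then follows by their argument.

**Corollary 3.2.1.** *Assume in addition **A1**, **A3**, and the parts of **A2** and **A4** that correspond to $\nu_n$. If $\widehat\mu\xrightarrow{a.s.}\mu$, then for $j=1,2$ and $1\le\alpha\le d$,*

$$\sup_{x\in\mathcal C_\alpha}|\widehat g^{(j)}_\alpha(x)-g_\alpha(x)|\xrightarrow{a.s.}0,\qquad\sup_{\mathbf x\in\mathcal C}|\widehat m^{(j)}(\mathbf x)-m(\mathbf x)|\xrightarrow{a.s.}0.$$

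*When $\mu=\mathbb EY$, as under **A2**(a), one may take $\widehat\mu=n^{-1}\sum_i\widetilde m^{(j)}(\mathbf x_i)$. In that case one may also take $\widehat\mu=n^{-1}\sum_i\delta_iy_i/\widehat p(\mathbf x_i)$, provided $\sup_{\mathcal C}|\widehat p-p|\xrightarrow{a.s.}0$.*

**Remark 3.2.1.** The proof of the theorem does not use the Lipschitz condition on $f$ or the continuity of $p$, and it needs $\sigma$ only to be bounded. It also gives a rate. If, in addition, $m$ is Lipschitz on $\mathcal C$ and $K(R)=0$ for some $R$, then taking $\rho=Rh$ in (A.5) shows that both uniform errors are almost surely $O\big(h+\sqrt{\log n/(nh^d)}\big)$.

## 4. The conditions on the support

### 4.1. *Small balls*

Without **D8**, both estimators can fail even for the flat kernel.

**Example 4.1.** Let $\mathbf X$ be uniform on $\mathcal C=\{(s,t):0\le s\le1,\ 0\le t\le s^2\}$. Take $m\equiv0$, $\sigma\equiv1$, $\delta\equiv1$, and let $\epsilon$ be a symmetric random sign independent of $\mathbf X$. Let $\mathcal K$ be the uniform density on the unit disc and $h=n^{-1/3}$. All the hypotheses listed in Theorem 3.2.1 of BM hold.

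Since $P(X_1\le s)=s^3$ and $X_1\le\|\mathbf X\|\le X_1(1+X_1^2)^{1/2}$, we have $nP(\|\mathbf X\|\le h)\to1$. Hence, with probability tending to $1/e$, exactly one covariate lies in $B(\mathbf 0,h)$. On that event, $|\widetilde m^{(j)}(\mathbf 0)-m(\mathbf 0)|=1$ for $j=1,2$.

In fact, over the class of kernels allowed by **K1** and **K2**, no weaker condition can replace **D8**.

**Proposition 4.1.** *Suppose that $\mathbf X$ satisfies **D2** but not **D8**, and take $\sigma$, $\delta$ and $\epsilon$ as in Example 4.1. Then there are an additive polynomial $m$, a strictly positive kernel satisfying **K1** and **K2**, and bandwidths satisfying **H1**, such that $\sup_{\mathcal C}|\widetilde m^{(1)}-m|$ does not tend to zero in probability.*

### 4.2. *The boundary and the range of integration*

Avoiding the convergence of $\widehat f$ also repairs a step. Relation (A.5) of BM asserts that $\sup_{\mathcal C}|\widehat f-f|\to0$, and this fails at the boundary. For example, if $X$ is uniform on $[0,1]$, then $\widehat f(0)\to1/2$ in probability. Theorem 3.2.1 shows that their conclusion about $\widetilde m^{(2)}$ nevertheless holds under **D8**.

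Condition **A4** is needed for (3) to make sense. Suppose that $(x_\alpha,\mathbf u_{\underline\alpha})\notin\mathcal C$ for some $x_\alpha\in\mathcal C_\alpha$ and some $\mathbf u$ in the support of $\mathbf X$, or of $Q$. For a compactly supported kernel and small $h$, the integrand in (3) is then $0/0$ on a fixed neighborhood of $\mathbf u$, which has positive mass. In case (a), such a point exists unless $\mathcal C$ is a product, as is seen by changing one coordinate at a time.

## Appendix

The two lemmas are stated under the assumptions of Theorem 3.2.1. "Eventually" means almost surely for all large $n$. Put

$$N=nh^d,\qquad k_i(\mathbf x)=\frac{K(\|\mathbf x-\mathbf x_i\|/h)}{K(0)}\in[0,1],\qquad F_i=\sum_{l=1}^nk_l(\mathbf x_i)=\frac{N\widehat f(\mathbf x_i)}{K(0)}\ge1.$$

Let $\mathcal G$ be the $\sigma$-field generated by all the $(\mathbf x_i,\delta_i)$, and let $u_i=\sigma(\mathbf x_i)\epsilon_i$. By **D5** and the boundedness of $\sigma$, the $u_i$ are independent given $\mathcal G$, and there are constants $v,\lambda_0>0$ with

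$$\mathbb E(e^{\lambda u_i}\mid\mathcal G)\le e^{v\lambda^2}\qquad\text{for }|\lambda|\le\lambda_0.\tag{A.1}$$

**Lemma A.1.** *Let $b_i=b_{i,n}\in[0,1]$ be $\mathcal G$-measurable, let $\lambda=\lambda_n\in(0,\lambda_0]$ be non random, and put $L=(d+3)\log(n+1)$. Eventually, for all $\mathbf x\in\mathbb R^d$,*

$$\Big|\sum_{i=1}^nk_i(\mathbf x)b_iu_i\Big|\le v\lambda\sum_{i=1}^nk_i(\mathbf x)b_i+\frac L\lambda.\tag{A.2}$$

**Proof.** Call $I\subset\{1,\dots,n\}$ a *ball set* if, for some $\mathbf x\in\mathbb R^d$ and $s\in\mathbb R$, the number $\|\mathbf x-\mathbf x_i\|^2-s$ is negative for $i\in I$ and positive for $i\notin I$. This number is an affine function of $(\mathbf x,\|\mathbf x\|^2-s)\in\mathbb R^{d+1}$. So distinct ball sets correspond to distinct regions cut out by $n$ hyperplanes in $\mathbb R^{d+1}$, and there are at most $(n+1)^{d+1}$ of them. (This is the classical count. Adding one hyperplane at a time, the maximal number of regions in $\mathbb R^q$ satisfies $R_{n,q}\le R_{n-1,q}+R_{n-1,q-1}$, with $R_{0,q}=R_{n,0}=1$. Hence $R_{n,q}\le(n+1)^q$.)

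Given $\mathcal G$, the ball sets and the $b_i$ are fixed. By (A.1) and $b_i^2\le b_i$, each of the two variables $\exp\{\pm\lambda\sum_{i\in I}b_iu_i-v\lambda^2\sum_{i\in I}b_i\}$ has conditional mean at most $1$. By Markov's inequality,

$$\Big|\sum_{i\in I}b_iu_i\Big|\le v\lambda\sum_{i\in I}b_i+\frac L\lambda\qquad\text{for every ball set }I,\tag{A.3}$$

except with probability at most $2(n+1)^{d+1}e^{-L}=2(n+1)^{-2}$. By the Borel–Cantelli lemma, (A.3) holds eventually.

Since $K$ is non increasing, $I_t=\{i:k_i(\mathbf x)>t\}$ is a ball set for all $\mathbf x$ and $t$. Moreover, $k_i(\mathbf x)=\int_0^1\mathbf 1\{i\in I_t\}\,dt$. Taking $I=I_t$ in (A.3) and integrating over $t\in(0,1)$ gives (A.2). □

**Lemma A.2.** *There is a constant $c\in(0,1]$ such that, eventually,*

$$\inf_{\mathbf x\in\mathcal C}\sum_{i=1}^nk_i(\mathbf x)\delta_i\ge cN\qquad\text{and}\qquad\max_{i\le n}F_i\le N/c.$$

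**Proof.** Let $T$ be a sum of independent variables with values in $[0,1]$. Since $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{-T}\le e^{-\mathbb ET/2}$ and $\mathbb Ee^{T}\le e^{2\mathbb ET}$. Markov's inequality gives

$$P(T\le s/4)\le e^{-s/4}\ \text{ if }\mathbb ET\ge s,\qquad P(T\ge3s)\le e^{-s}\ \text{ if }\mathbb ET\le s.\tag{A.4}$$

Let $r=u^*h/2$, with $n$ so large that $r\le r_0$. Divide $\mathbb R^d$ into cubes of diameter $r$, and pick a point $\mathbf z\in\mathcal C$ in each cube that meets $\mathcal C$. There are $O(h^{-d})=O(n)$ such points. By **D3** and **D8**, the count $T_{\mathbf z}=\sum_i\delta_i\mathbf 1\{\mathbf x_i\in B(\mathbf z,r)\}$ has mean at least $s_1=i(p)\,anr^d$. If $\mathbf x$ is in the cube of $\mathbf z$, then $B(\mathbf z,r)\subset B(\mathbf x,u^*h)$, so

$$\sum_ik_i(\mathbf x)\delta_i\ge T_{\mathbf z}\,K(u^*)/K(0).$$

Next, given $\mathbf x_i$, the variable $F_i-1$ is a sum of $n-1$ independent variables in $[0,1]$. By **K1**, its conditional mean is at most $s_2=N\|f\|_\infty/K(0)$.

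Both $s_1$ and $s_2$ are fixed positive multiples of $N$. By (A.4), the probability that some $T_{\mathbf z}\le s_1/4$ or some $F_i\ge1+3s_2$ is $O(ne^{-\gamma N})$ for a constant $\gamma>0$. This is summable by **H1**. Since $N\to\infty$, the Borel–Cantelli lemma gives the result. □

**Proof of Theorem 3.2.1.** Take $b_i=\delta_i$ if $j=1$, and $b_i=\delta_i\min(1,cN/F_i)$ if $j=2$. Since $\mathbf x_i\in\mathcal C$ almost surely, Lemma A.2 shows that eventually $cN\le F_i\le N/c$ for all $i\le n$. For $j=2$, the weights $b_i=cN\delta_i/F_i$ are then proportional to $\delta_i/\widehat f(\mathbf x_i)$. For both values of $j$, we have $b_i\ge c^2\delta_i$. Therefore, eventually, for all $\mathbf x\in\mathcal C$,

$$W(\mathbf x):=\sum_ik_i(\mathbf x)b_i\ge c^3N$$

and

$$\widetilde m^{(j)}(\mathbf x)-m(\mathbf x)=\frac{\sum_ik_i(\mathbf x)b_i\,[m(\mathbf x_i)-m(\mathbf x)]}{W(\mathbf x)}+\frac{\sum_ik_i(\mathbf x)b_iu_i}{W(\mathbf x)}.$$

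Let $\omega$ be the modulus of continuity of $m$ on $\mathcal C$, and let $\rho>0$. In the first sum, the terms with $\|\mathbf x_i-\mathbf x\|\le\rho$ have $|m(\mathbf x_i)-m(\mathbf x)|\le\omega(\rho)$. The other terms, at most $n$ in number, have $k_i(\mathbf x)b_i\le K(\rho/h)/K(0)$. To the second sum apply Lemma A.1 with $\lambda=\min(\lambda_0,\sqrt{L/N})$, which equals $\sqrt{L/N}$ for large $n$ by **H1**. We obtain that eventually, for all $\rho>0$,

$$\sup_{\mathcal C}|\widetilde m^{(j)}-m|\le\omega(\rho)+\frac{2\sup_{\mathcal C}|m|}{c^3K(0)}\,\frac{K(\rho/h)}{h^d}+(v+c^{-3})\sqrt{\frac LN}.\tag{A.5}$$

For fixed $\rho$, the last two terms tend to zero by **K2** and **H1**. Finally, $\omega(\rho)\to0$ as $\rho\to0$, because $m$ is continuous on the compact set $\mathcal C$. □

**Proof of Corollary 3.2.1.** By **A1** and **A4**,

$$\sup_{\mathcal C_\alpha}|\widehat g_\alpha^{(j)}-g_\alpha|\le\sup_{\mathcal C}|\widetilde m^{(j)}-m|+|\widehat\mu-\mu|+\sum_{\beta\ne\alpha}\Big|\int g_\beta(u_\beta)\,d\nu_n(\mathbf u)\Big|.$$

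By **A2**, the integrals vanish in case (b), and tend to zero almost surely in case (a) by the strong law. This proves the first limit, and summing over $\alpha$ gives the second.

The two proposed choices of $\widehat\mu$ differ from $n^{-1}\sum_im(\mathbf x_i)$ and $n^{-1}\sum_i\delta_iy_i/p(\mathbf x_i)$, respectively, by at most

$$\sup_{\mathcal C}|\widetilde m^{(j)}-m|\qquad\text{and}\qquad\sup_{\mathcal C}\Big|\frac1{\widehat p}-\frac1p\Big|\cdot\frac1n\sum_i|y_i|.$$

Both bounds tend to zero almost surely. Both averages tend to $\mathbb EY$, by the strong law and **D3**. □

**Proof of Proposition 4.1.** Let $\Delta$ be the diameter of $\mathcal C$ and $t_0=1$. Since **D8** fails, we can choose successively $\mathbf z_k\in\mathcal C$ and $\theta_k\in(0,1/2]$ such that, with $t_k=\theta_kt_{k-1}$,

$$P(\mathbf X\in B(\mathbf z_k,\Delta\theta_k))\le4^{-k}t_k^d.$$

Define

$$K(u)=\sum_{l\ge1}2^{-l}t_l^d\,\mathbf 1\{t_lu\le\Delta\}.$$

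This function is positive, non increasing and at most $1$. Dominated convergence gives $u^dK(u)\to0$, and $\int K(\|\mathbf x\|)\,d\mathbf x$ is the volume of $B(\mathbf 0,\Delta)$. After a normalization, which does not affect (2), it satisfies **K1** and **K2**.

For $\mathbf x\in\mathcal C$, write $K(\|\mathbf x-\mathbf z_k\|/t_k)=A_k+G_k(\mathbf x)$ by separating the terms with $l\ge k$ from those with $l<k$. Here $A_k\ge2^{-k}t_k^d$ does not depend on $\mathbf x$, while $0\le G_k\le\mathbf 1_{B(\mathbf z_k,\Delta\theta_k)}$. Hence $\mathbb EG_k(\mathbf X)\le2^{-k}A_k$.

Let $\mathbf z$ be a limit point of $(\mathbf z_k)$ and take $m(\mathbf x)=\|\mathbf x-\mathbf z\|^2$. With the bandwidth held at $t_k$, the strong law shows that $\widetilde m^{(1)}(\mathbf z_k)$ converges almost surely, as $n\to\infty$, to

$$M_k=\frac{A_k\,\mathbb Em(\mathbf X)+\mathbb E[G_k(\mathbf X)m(\mathbf X)]}{A_k+\mathbb EG_k(\mathbf X)}.$$

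Moreover, $M_k\to\mathbb Em(\mathbf X)>0$ as $k\to\infty$.

Choose $n_1<n_2<\cdots$ so large that $nt_k^d\ge k\log n$ for all $n\ge n_k$, and that $P(|\widetilde m^{(1)}(\mathbf z_k)-M_k|\le1/k)\ge1/2$ for sample size $n_k$ and bandwidth $t_k$. Set $h_n=t_k$ for $n_k\le n<n_{k+1}$, so that **H1** holds. Along a subsequence with $\mathbf z_k\to\mathbf z$, we have $m(\mathbf z_k)\to0$. Thus, for infinitely many $n$, the uniform error exceeds $\mathbb Em(\mathbf X)/2$ with probability at least $1/2$. □
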